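\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\padS}{\mathtt{S}}
\newcommand{\padP}{\mathtt{P}}

\begin{document}
\title{A Short Proof of Strong Polarization for Shortened and Punctured Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shortening and puncturing adapt polar codes to lengths other than powers of two. Shuval and Tal proved that, for i.i.d.\ binary inputs and a memoryless channel, Wang--Liu shortening and Niu--Chen--Lin puncturing polarize to within $2^{-M^\beta}$ at all large lengths $M$, for each $0<\beta<1/2$. We give a short direct proof of their theorem. A single contraction inequality handles both schemes, every length, and both the low-entropy and the high-entropy indices. The proof uses no ordering of distributions, no approximation of one length by another, and no earlier polarization theorem. It also shows that the convergence is polynomially fast in $M$, with constants that depend only on $\beta$.
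\end{abstract}

\section{Introduction}
The recursion that defines polar codes \cite{Arikan} doubles the codelength at each step. Other lengths are usually reached by discarding positions of a longer code, as in the shortening scheme of \cite{WangLiu} and the puncturing scheme of \cite{NCL}. Shuval and Tal \cite{ST} showed that these two schemes retain both the asymptotic rate and the error exponent of the original construction. We adopt their names, ``shortening transform'' and ``puncturing transform,'' for the corresponding maps.

The result is stated below in the form of \cite[Theorem~1]{ST}. We will deduce it from Theorem~\ref{thm:general}, which also contains the general form \cite[Theorem~6]{ST}. Here $Z$, $K$, and $H$ are the Bhattacharyya parameter, the total variation distance, and the entropy. Their definitions are recalled in Section~\ref{sec:transforms}.

\begin{theorem}[Shuval and Tal]\label{thm:main}
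Let $\bv{X}$ consist of $M$ i.i.d.\ copies of a bit $X$, and let $\bv{Y}$ be the output of a fixed binary-input memoryless channel with input $\bv{X}$. Let $\bv{U}$ be the shortening transform or the puncturing transform of $\bv{X}$. For every $0<\beta<1/2$, as $M\to\infty$,
\begin{align*}
\frac1M\left|\left\{i: Z(U_i|U^{i-1},\bv{Y})<2^{-M^\beta}\right\}\right| &\to 1-H(X|Y),\\
\frac1M\left|\left\{i: K(U_i|U^{i-1})<2^{-M^\beta}\right\}\right| &\to H(X).
\end{align*}
\end{theorem}

As noted in \cite{ST}, these limits allow the scheme of \cite{HondaYamamoto} to be used at all large lengths, with rates approaching $I(X;Y)$.

The proof in \cite{ST} builds an order on joint distributions out of degradations and input permutations, and verifies that the polar operations respect it. It then treats lengths of the form $a\cdot2^{n-t}$, with $t$ fixed, by invoking the power-of-two results of \cite{ArikanTelatar,STmemory,Tal}. Finally, it uses the order to compare a general length with the two neighboring lengths of that form. We know of no other proof. Related results on non-identical channels or arbitrary lengths either concern fixed polarization thresholds \cite{AlsanTelatar,YaoMa} or modify the transform \cite{Mahdavifar}.

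Our proof replaces all of these steps by one observation. Each polarization step combines the two halves of a vector of distributions, and for these two schemes \emph{one of the halves is always constant}. As a result, the geometric mean of the largest $Z$ and the largest $K$ in the vector shrinks, on average, by a fixed factor at every step (Lemma~\ref{lem:contraction}). The only outside facts we need are textbook ones: the chain rule, two bounds on the binary entropy function, and the Cauchy--Schwarz, Markov, and Hoeffding inequalities.

Several ideas are borrowed. The modeling of discarded positions by two special distributions is from \cite{ST}. For identical channels, Dumer \cite{Dumer} proved polarization by following the product of two parameters, one squared by each polar operation, and our potential adapts that idea. The passage from geometric to doubly exponential decay is the bootstrapping of \cite{ArikanTelatar}, in the simplified style of \cite{Tal}. Its use for polynomial convergence follows \cite{GuruswamiXia}. What is new here is that the contraction survives when $Z$ and $K$ are maximized separately over a vector with a constant half.

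\section{The Shortening and Puncturing Transforms}\label{sec:transforms}
Given a codelength $M$, let $n=\lceil\log_2M\rceil$ and $N=2^n$, so that $M\le N<2M$. Indices start at zero, and $U^{i-1}$ stands for $(U_0,\ldots,U_{i-1})$.

\subsection{Basic Polar Coding Concepts}

\subsubsection{The Parameters}
A \emph{distribution} is the joint law $A$ of a pair $(X;Y)$, where $X$ is a bit and $Y$ is an observation. With $p=\Prob(X=1|Y)$ and $h_2$ the binary entropy function, let
\begin{gather*}
Z(A)=\E\big[2\sqrt{p(1-p)}\big],\qquad K(A)=\E\big[|1-2p|\big],\\
H(A)=\E[h_2(p)].
\end{gather*}
We also write these as $Z(X|Y)$, $K(X|Y)$, and $H(X|Y)$. They lie in $[0,1]$ and satisfy
\begin{gather}
1-K(A)\le H(A)\le Z(A), \label{eq:KHZ}\\
Z(A)+K(A)\le\sqrt2. \label{eq:sum}
\end{gather}
Indeed, \eqref{eq:KHZ} is the average of the standard bounds $1-|1-2p|\le h_2(p)\le2\sqrt{p(1-p)}$; see \cite[Lemma~1]{STmemory}. Inequality \eqref{eq:sum} holds because the squares of $2\sqrt{p(1-p)}$ and $|1-2p|$ sum to~$1$.

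\subsubsection{The Polar Transform}
The transform $T$ is the identity on a single bit. For a vector of length $N\ge2$ with halves $\bv{x}'$ and $\bv{x}''$,
\[
T(\bv{x}',\bv{x}'')=\big(T(\bv{x}'\oplus\bv{x}''),\,T(\bv{x}'')\big).
\]
Relative to \cite{ST}, we list the codeword positions in bit-reversed order. By induction, $T$ is \emph{triangular}: entry $i$ of $T(\bv{x})$ is $x_i$ plus a linear function of $x_{i+1},\ldots,x_{N-1}$. In particular, $T$ is invertible.

\subsubsection{The `$-$' and `$+$' Operations}\label{sec:operations}
For independent pairs $(X_0;Y_0)\sim A$ and $(X_1;Y_1)\sim B$, define $A\boxast B$ and $A\circledast B$ by
\begin{align*}
(X_0\oplus X_1;\,Y_0,Y_1)&\sim A\boxast B,\\
(X_1;\,X_0\oplus X_1,Y_0,Y_1)&\sim A\circledast B.
\end{align*}
For a vector of distributions $\bv{A}=(A_0,\ldots,A_{2L-1})$, let
\begin{align*}
\bv{A}^{[0]}&=(A_j\boxast A_{j+L})_{0\le j<L},\\
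\bv{A}^{[1]}&=(A_j\circledast A_{j+L})_{0\le j<L}.
\end{align*}
If $\bv{A}$ has length $N$ and $\bv{b}=(b_0,\ldots,b_{n-1})\in\{0,1\}^n$, then applying $[b_0],\ldots,[b_{n-1}]$ in turn leaves a single distribution, denoted $\bv{A}^{[\bv{b}]}$.

These operations describe $T$ in the usual way. Let the pairs $(\bar X_j;\bar Y_j)\sim A_j$, $0\le j<N$, be independent, and let $\bar{\bv{U}}=T(\bar{\bv{X}})$. Then, up to a one-to-one relabeling of the observation,
\begin{equation}\label{eq:connection}
(\bar U_i;\,\bar U^{i-1},\bar{\bv{Y}})\sim\bv{A}^{[\bv{b}]},\qquad i=\sum_{t=0}^{n-1}b_t2^{n-1-t}.
\end{equation}
This follows by induction on $n$, with $L=N/2$. For the first half of $\bar{\bv{U}}$, apply the hypothesis to the $L$ independent pairs $(\bar X_j\oplus\bar X_{j+L};\bar Y_j,\bar Y_{j+L})$. For the second half, apply it to the $L$ independent pairs $(\bar X_{j+L};\bar X_j\oplus\bar X_{j+L},\bar Y_j,\bar Y_{j+L})$. Since $T$ is invertible, the observations of the latter pairs amount to $\bar{\bv{Y}}$ together with the first half of $\bar{\bv{U}}$.

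\subsection{The Shortening Transform}
From now on, $(\bv{X},\bv{Y})$ consists of $M$ independent pairs with distribution $W$.

To shorten, append $N-M$ zeros to $\bv{X}$, call the result $\bar{\bv{X}}$, and let $\bv{U}$ be the first $M$ entries of $\bar{\bv{U}}=T(\bar{\bv{X}})$. By triangularity, $\bv{X}\mapsto\bv{U}$ is a bijection. Give each added bit a constant observation, and call the distribution of such a pair $\padS$. Then \eqref{eq:connection} applies with
\begin{equation}\label{eq:shortvector}
\bv{A}=(\underbrace{W,\ldots,W}_{M},\underbrace{\padS,\ldots,\padS}_{N-M}),
\end{equation}
and index $i$ of $\bv{U}$ has the same parameters as index $i$ of $\bar{\bv{U}}$.

\subsection{The Puncturing Transform}
To puncture, prepend a vector $\bv{R}$ of $N-M$ bits to $\bv{X}$, call the result $\bar{\bv{X}}$, and let $\bv{U}$ be the last $M$ entries of $\bar{\bv{U}}=T(\bar{\bv{X}})$. By triangularity, $\bv{U}$ does not depend on $\bv{R}$, and $\bv{X}\mapsto\bv{U}$ is a bijection. We may thus take $\bv{R}$ uniform and independent of $(\bv{X},\bv{Y})$. Let $\padP$ be the distribution of a uniform bit with a constant observation. Then \eqref{eq:connection} applies with
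\begin{equation}\label{eq:punctvector}
\bv{A}=(\underbrace{\padP,\ldots,\padP}_{N-M},\underbrace{W,\ldots,W}_{M}).
\end{equation}
For each value of $\bv{X}$, triangularity makes the first $N-M$ entries of $\bar{\bv{U}}$ a bijective function of $\bv{R}$. These entries are therefore independent of $(\bv{X},\bv{Y})$ and can be dropped from the conditioning. Hence index $i$ of $\bv{U}$ has the same parameters as index $i+N-M$ of $\bar{\bv{U}}$.

Both transforms agree with those of \cite{ST} up to a fixed permutation of the entries of $\bv{X}$, which is immaterial for i.i.d.\ pairs.

\begin{remark}\label{rem:indices}
In both cases, we have assigned to the indices $0\le i<M$ distinct vectors $\bv{b}\in\{0,1\}^n$ such that $(U_i;U^{i-1},\bv{Y})$ and $\bv{A}^{[\bv{b}]}$ have the same $Z$ and the same $K$.
\end{remark}

\section{Step Vectors and a Contracting Potential}
This section contains the main inequality. We first record how $Z$ and $K$ behave for two distributions, and then pass to vectors.

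\subsection{Combining Two Distributions}
Relations of the following kind are well known; compare \cite[Proposition~5]{Arikan} and \cite[Proposition~4]{STmemory}.

\begin{lemma}\label{lem:onestep}
For any two distributions $A$ and $B$,
\begin{align*}
Z(A\boxast B)&\le Z(A)+Z(B)-Z(A)Z(B),\\
K(A\boxast B)&=K(A)K(B),\\
Z(A\circledast B)&=Z(A)Z(B),\\
K(A\circledast B)&\le K(A)+K(B)-K(A)K(B).
\end{align*}
\end{lemma}
\begin{IEEEproof}
This is a computation with two bits, given in the Appendix.
\end{IEEEproof}

\subsection{The Contraction}
A \emph{step vector} is a vector of distributions whose length is a power of two and which has the form $(A,\ldots,A,B,\ldots,B)$. Either run may be empty. Both \eqref{eq:shortvector} and \eqref{eq:punctvector} are step vectors. For a vector $\bv{A}$, define
\begin{gather*}
Z(\bv{A})=\max_jZ(A_j),\qquad K(\bv{A})=\max_jK(A_j),\\
\Phi(\bv{A})=\sqrt{Z(\bv{A})K(\bv{A})}.
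\end{gather*}
The two maxima may be attained at different entries, so they need not satisfy \eqref{eq:sum}. However, the factors by which they change are controlled by a single distribution, to which \eqref{eq:sum} does apply.

\begin{lemma}\label{lem:contraction}
Let $\bv{A}$ be a step vector of length at least $2$. Then $\bv{A}^{[0]}$ and $\bv{A}^{[1]}$ are step vectors, and there exist $0\le c\le Z(\bv{A})$ and $0\le d\le K(\bv{A})$ such that
\begin{equation}\label{eq:factors}
\begin{aligned}
Z(\bv{A}^{[0]})&\le(2-c)Z(\bv{A}), & K(\bv{A}^{[0]})&\le dK(\bv{A}),\\
K(\bv{A}^{[1]})&\le(2-d)K(\bv{A}), & Z(\bv{A}^{[1]})&\le cZ(\bv{A}).
\end{aligned}
\end{equation}
Moreover, with $\rho=(\sqrt2-1/2)^{1/2}<0.96$,
\begin{equation}\label{eq:contraction}
\frac{\Phi(\bv{A}^{[0]})+\Phi(\bv{A}^{[1]})}{2}\le\rho\,\Phi(\bv{A}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The entries of $\bv{A}$ change at most once, so one half of $\bv{A}$ consists of copies of a single distribution $C$. Each of $\bv{A}^{[0]}$ and $\bv{A}^{[1]}$ is obtained by combining every entry $D$ of the other half with this same $C$. That half is a step vector, and hence so are $\bv{A}^{[0]}$ and $\bv{A}^{[1]}$.

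Take $c=Z(C)$ and $d=K(C)$. The right-hand sides in Lemma~\ref{lem:onestep} are symmetric in $A$ and $B$, so it does not matter which half is constant. The two equalities in that lemma give the right column of \eqref{eq:factors}. The two inequalities give the left column, since
\[
c+(1-c)Z(D)\le Z(\bv{A})+(1-c)Z(\bv{A})=(2-c)Z(\bv{A}),
\]
and likewise for $d$ and $K$.

By \eqref{eq:factors}, the left-hand side of \eqref{eq:contraction} is at most $\Phi(\bv{A})$ times
\begin{align*}
\frac{\sqrt{d(2-c)}+\sqrt{c(2-d)}}{2}
&\overset{\text{(a)}}{\le}\frac{\sqrt{(c+d)(4-c-d)}}{2}\\
&\overset{\text{(b)}}{\le}\frac{\sqrt{\sqrt2\,(4-\sqrt2)}}{2}=\rho.
\end{align*}
The two steps are justified as follows.
\begin{itemize}
\item (a) is the Cauchy--Schwarz inequality.
\item (b) holds because $x(4-x)$ increases on $[0,2]$, and $c+d\le\sqrt2$ by \eqref{eq:sum} applied to $C$.
\end{itemize}
This proves \eqref{eq:contraction}.
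\end{IEEEproof}

\section{Main Theorem}
We can now state the general result.

\begin{theorem}\label{thm:general}
For each $0<\beta<1/2$ there exist $\gamma,\mu>0$, depending only on $\beta$, with the following property. Let $M\ge1$, and let $(\bv{X},\bv{Y})$ consist of $M$ independent copies of a pair $(X;Y)\sim W$, where $X$ is a bit. Let $\bv{U}$ be the shortening transform or the puncturing transform of $\bv{X}$, and set
\begin{align*}
f_Z&=\frac1M\left|\left\{i:Z(U_i|U^{i-1},\bv{Y})<2^{-M^\beta}\right\}\right|,\\
f_K&=\frac1M\left|\left\{i:K(U_i|U^{i-1},\bv{Y})<2^{-M^\beta}\right\}\right|.
\end{align*}
Then
\begin{align}
\big|f_Z-(1-H(X|Y))\big|&\le\gamma M^{-\mu}, \label{eq:mainZ}\\
\big|f_K-H(X|Y)\big|&\le\gamma M^{-\mu}. \label{eq:mainK}
\end{align}
\end{theorem}

Given $\epsilon>0$, it follows that $f_Z>1-H(X|Y)-\epsilon$ and $f_K>H(X|Y)-\epsilon$ for every $M>(\gamma/\epsilon)^{1/\mu}$. This is \cite[Theorem~6]{ST}. The first limit in Theorem~\ref{thm:main} follows from \eqref{eq:mainZ}, and the second from \eqref{eq:mainK} with $Y$ constant.

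The next lemma shows that at almost every index, at least one of $Z$ and $K$ is tiny. The chain rule will then determine how often each case occurs.

\begin{lemma}\label{lem:fast}
For each $0<\beta<1/2$ there exist $\gamma_0,\mu>0$, depending only on $\beta$, such that for every step vector $\bv{A}$ of length $N=2^n$, all but at most $\gamma_0N^{1-\mu}$ vectors $\bv{b}\in\{0,1\}^n$ satisfy
\[
\min\big\{Z(\bv{A}^{[\bv{b}]}),K(\bv{A}^{[\bv{b}]})\big\}<2^{-N^\beta}.
\]
\end{lemma}
\begin{IEEEproof}
Taking $\gamma_0\ge1$, we may assume $n\ge1$. Write $\beta=1/2-2\sigma$, and set $\theta=2^{-\sigma}$ and $s=\lfloor\sigma n\rfloor$. Since $\theta<1$, we can fix $0<\eta<1/2$, depending only on $\beta$, such that $2x\le x^\theta$ for all $0\le x\le\eta$.

Draw $\bv{b}$ uniformly at random. Let $\bv{B}_0=\bv{A}$ and $\bv{B}_{t+1}=\bv{B}_t^{[b_t]}$, and put
\[
m_t=\min\{Z(\bv{B}_t),K(\bv{B}_t)\}.
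\]
By Lemma~\ref{lem:contraction}, every $\bv{B}_t$ is a step vector and $\E[m_t]\le\E[\Phi(\bv{B}_t)]\le\rho^t$. Markov's inequality and the union bound give
\begin{equation}\label{eq:bad1}
\Prob\big(m_t>\eta\text{ for some }s\le t\le n\big)\le\frac{\rho^s}{\eta(1-\rho)}.
\end{equation}

Call step $t$ \emph{favorable} if $Z(\bv{B}_t)\le K(\bv{B}_t)$ and $b_t=1$, or if $Z(\bv{B}_t)>K(\bv{B}_t)$ and $b_t=0$. By \eqref{eq:factors}, we have $m_{t+1}\le m_t^2$ at a favorable step and $m_{t+1}\le2m_t$ at any other step. Given $b_0,\ldots,b_{t-1}$, exactly one value of $b_t$ is favorable. So the number $F$ of favorable steps with $s\le t<n$ is binomial with parameters $n-s$ and $1/2$, and $\E[F]\ge(1-\sigma)n/2$. Hoeffding's inequality, $\Prob(F\le\E[F]-\lambda)\le e^{-2\lambda^2/(n-s)}$, applied with $\lambda=\sigma n/2$, gives
\begin{equation}\label{eq:bad2}
\Prob\big(F<(1/2-\sigma)n\big)\le e^{-\sigma^2n/2}.
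\end{equation}

Suppose that neither of the events in \eqref{eq:bad1} and \eqref{eq:bad2} occurs. Then $m_s\le\eta$. From time $s$ on, $F$ of the steps satisfy $m_{t+1}\le m_t^2$. The others, of which there are at most $n$, satisfy $m_{t+1}\le2m_t\le m_t^\theta$. Since $2^F\theta^n\ge2^{(1/2-2\sigma)n}=N^\beta$, we obtain
\[
m_n\le\eta^{2^F\theta^n}\le\eta^{N^\beta}<2^{-N^\beta}.
\]
The bounds in \eqref{eq:bad1} and \eqref{eq:bad2} depend only on $\beta$ and $n$, and they decay exponentially in $n$. Their sum is therefore at most $\gamma_0N^{-\mu}$ for suitable $\gamma_0$ and $\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Let $\delta=2^{-M^\beta}$. Apply Lemma~\ref{lem:fast} to the step vector \eqref{eq:shortvector} or \eqref{eq:punctvector}. By Remark~\ref{rem:indices} and the bound $2^{-N^\beta}\le\delta$, at most $\gamma_0N^{1-\mu}$ indices are counted by neither $f_Z$ nor $f_K$. As $M\le N<2M$, this gives
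\begin{equation}\label{eq:cover}
f_Z+f_K\ge1-2\gamma_0M^{-\mu}.
\end{equation}

Let $H_i=H(U_i|U^{i-1},\bv{Y})\in[0,1]$. Because $\bv{X}\mapsto\bv{U}$ is a bijection, the chain rule shows that the average of the $H_i$ is $H(X|Y)$. By \eqref{eq:KHZ}, an index counted by $f_Z$ has $1-H_i>1-\delta$, and an index counted by $f_K$ has $H_i>1-\delta$. Hence $(1-\delta)f_Z\le1-H(X|Y)$ and $(1-\delta)f_K\le H(X|Y)$, so
\[
f_Z\le1-H(X|Y)+\delta,\qquad f_K\le H(X|Y)+\delta.
\]
Subtracting each of these from \eqref{eq:cover} yields
\begin{align*}
f_K&\ge H(X|Y)-\delta-2\gamma_0M^{-\mu},\\
f_Z&\ge1-H(X|Y)-\delta-2\gamma_0M^{-\mu}.
\end{align*}
Thus \eqref{eq:mainZ} and \eqref{eq:mainK} hold with the finite constant $\gamma=2\gamma_0+\sup_{x\ge1}x^\mu2^{-x^\beta}$.
\end{IEEEproof}

\section*{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:onestep}]
Condition on $(Y_0,Y_1)$, which leaves $X_0$ and $X_1$ independent. Each left-hand side is the average of its conditional values. So is each right-hand side, because $Y_0$ and $Y_1$ are independent. It therefore suffices to treat two independent bits with no observations.

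Let $\Prob(X_0=0)=(1+a)/2$ and $\Prob(X_1=0)=(1+b)/2$. Then $K(A)=|a|$ and $K(B)=|b|$. Write $z=Z(A)=\sqrt{1-a^2}$ and $w=Z(B)=\sqrt{1-b^2}$.

\emph{The `$-$' operation.} We have $\Prob(X_0\oplus X_1=0)=(1+ab)/2$. Thus $K(A\boxast B)=|ab|$, and
\begin{align*}
Z(A\boxast B)^2&=1-a^2b^2=z^2+w^2-z^2w^2\\
&=(z+w-zw)^2-2zw(1-z)(1-w)\\
&\le(z+w-zw)^2.
\end{align*}

\emph{The `$+$' operation.} The joint probabilities of $X_0\oplus X_1$ (row) and $X_1$ (column) are
\[
\frac14\begin{bmatrix}(1+a)(1+b)&(1-a)(1-b)\\(1-a)(1+b)&(1+a)(1-b)\end{bmatrix}.
\]
Each row contributes twice the geometric mean of its entries to $Z$, namely $zw/2$. So $Z(A\circledast B)=zw$. Each row contributes the absolute difference of its entries to $K$, so
\begin{align*}
K(A\circledast B)&=\frac{|a+b|+|a-b|}{2}\\
&=\max\{|a|,|b|\}\le|a|+|b|-|ab|,
\end{align*}
as required.
\end{IEEEproof}

\end{document}
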